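# Bayesian Road Tracking Needs No Memory with Coin Tosses, and Θ(log log N) Bits without Them

Claude

*Autonomous unpublished manuscript*

**Abstract** *To follow a road of length N through a tree of noisy measurements, A\* keeps a sorted queue of order N candidate paths. We ask how much of this memory the task requires, for a tracker that holds one path and edits it at its end. If the tracker may toss coins, it requires none. A random walk weighted by the square roots of the Bayesian path weights finds the road in expected time O(N), with bounded expected error, whenever the order parameter K of Coughlan and Yuille is positive. We compute its speed exactly. For K ≤ 0, memoryless walks come arbitrarily close to the best polynomial exponent of any search algorithm. If the tracker is deterministic, then Θ(log log N) bits are necessary and sufficient. The lower bound holds for arbitrarily informative measurements and with no limit on time. It shows that the single counter of Fano's sequential decoder has optimal length, up to a factor of two. It also shows that a tracker with bounded memory must toss coins Ω(N) times.*

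Keywords: (I) Heuristic Search, (II) Finite Memory, (III) Order Parameters, (IV) Random Walks in Random Environments, (V) Sequential Decoding.

## 1 Introduction

Road tracking, as formulated by Geman and Jedynak [9], is the search for one true path in a tree whose arcs carry noisy measurements. Coughlan and Yuille [5] analyzed A\* on the Bayesian ensemble of such problems. They identified an order parameter $K$ and proved, under a condition stronger than $K>0$, that A\* expands $O(N)$ nodes on average. They also studied the cost of sorting its queue, which holds order $N$ abandoned paths.

The queue has an evident purpose. A long road contains stretches that look like clutter, so the search will sometimes leave the road and must find its way back. Here we ask how much the search has to remember in order to do this. We consider trackers that hold one candidate path, read the measurements at its end, and add or delete one arc at a time. Anything stored besides that path counts as memory.

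The answer depends on whether the tracker can toss coins. With coins, **no memory is needed**. The tracker steps back with odds 1, and steps forward along an arc with odds

$$\sqrt{\text{prior probability}\times\text{likelihood ratio}}.$$

This takes linear expected time, with bounded expected error, for every $K>0$. For $K\le0$, changing the square root to another power gives the optimal running time up to a factor $N^\epsilon$, whenever that time is polynomial.

Without coins, **between $(\frac12-o(1))\log\log N$ and $\log\log N+O(1)$ bits are needed**. The lower bound is the main technical result. A deterministic tracker sees unlimited randomness in the clutter, and one might expect it to use this in place of coins. We show that it cannot.

The proofs have three ingredients. The first is a moment bound comparing each layer of false paths with the road ahead, which controls both of our upper bounds. The second is a description of long pieces of the tree by their effect on the tracker. The third is a fork in which the road and an infinite false path have the same effect for so long that the tracker commits itself to whichever it tries first.

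The closest earlier algorithms come from sequential decoding, where $K>0$ corresponds to transmission below the cutoff rate. Fano's algorithm [7], [8] achieves linear expected time there, replacing the queue by a register of unbounded range. Our deterministic algorithm is his, and its analysis is a variant of the classical one. Our benchmark for running times adapts the bounds of Jacobs and Berlekamp [12] and Arıkan [3]. The contribution here is that randomization removes Fano's register altogether, and that no deterministic method can do with less than about half its length. We know of no earlier memory lower bound for this ensemble. In heuristic search, Korf [14] removes the queue using space linear in the depth. The statistical limits of the road problem are studied in [22], [2].

Random walks have been used to search trees by Aldous [1], and to sample from them by Sinclair and Jerrum [20] and Rohatgi et al. [18]. We analyze ours with standard tools for random environments [21], [13], [16]. Boczkowski et al. [4] study a related model with permanently faulty pointers, in which simple memoryless rules tolerate much less noise than general algorithms.

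Hellman and Cover [11] studied the memory saved by randomization in hypothesis testing. There the saving is a bounded number of bits for each fixed problem [10], whereas here it is unbounded. Memory lower bounds for exploring trees [6] use instances built by an adversary, and our traps have to occur by chance. We borrow crossing tables from Shepherdson [19] and the usual pumping argument from automata theory.

Section (2) defines the problem and section (3) proves the moment bound. Section (4) treats trackers with coins and section (5) treats trackers without them. Appendix 1 proves the benchmark on running times, and Appendix 2 transfers the memoryless algorithm to tree codes.

## 2 Mathematical Formulation of Tracking with Finite Memory

We use the ensemble of [5]. Every node of an infinite rooted tree has $Q\ge2$ numbered children. We write $|v|$ for the depth of $v$, and $\mathcal T(v)$ for $v$ together with its descendants. The *road* $x_0,x_1,\dots$ starts at the root and takes branch $i$ with probability $p_i>0$, independently at each step.

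Given the road, the arcs carry independent labels from a finite alphabet. Their law is $P_{on}$ on the road and $P_{off}$ elsewhere, and both laws are strictly positive. Labels are permanent, so reading one again gives the same value. The *view* at a node is the list of the $Q$ labels on the arcs to its children. A subtree is *clutter* if all its labels are independent with law $P_{off}$, and $E_0$ denotes expectation for clutter.

A *walker with $s$ states* starts at the root. At each step it reads:

- its state and the view at its node;
- whether that node is the root;
- whether it arrived from the parent or from a child, and if so which child.

It then chooses a new state and moves to a neighbour, or halts. At the root, a move to the parent leaves it in place. Both this move and the initial placement count as arrivals from the parent.

The choice is drawn from a distribution that depends on what was read. A step is a *toss* if this distribution is not a point mass, and a walker is *deterministic* if it has no such steps. The rule may depend on $N$, $p$, $P_{on}$ and $P_{off}$. The walker's *memory* is $\log s$ bits. It is *memoryless* if $s=1$ and it ignores the direction of arrival.

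The running time $T_N$ is the number of steps until the walker first reaches depth $N$ or halts. Its output is the path to the first node it reaches at depth $N$. The *error* $e_N$ is the number of false arcs on that path, with $e_N=N$ if there is no output. Logarithms are to base 2, and $C$ denotes constants that do not depend on $N$, on depths, or on $s$.

The order parameters come from one function. Put

$$A(i,y)=p_i\frac{P_{on}(y)}{P_{off}(y)},\qquad \varphi(\beta)=\sum_{i,y}P_{off}(y)A(i,y)^\beta. \tag{1}$$

This function is strictly convex, with $\varphi(0)=Q$ and $\varphi(1)=1$. Its slope at 1 has the sign of $D-H$, where $D=D(P_{on}\|P_{off})$ and $H$ is the entropy of $p$. The order parameter of [5, section 5] is

$$K=-2\log\varphi(1/2)=2B-2\log\sum_i\sqrt{p_i},$$

where $B=-\log\sum_y\sqrt{P_{on}(y)P_{off}(y)}$ is the Bhattacharyya distance.

Let $\theta\in(0,1]$ be the smallest root of $\varphi=1$, and put $\gamma=\theta/(1-\theta)$. Then $\varphi<1$ exactly on $(\theta,1)$. There are three regimes.

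1. If $K>0$, then $\theta<1/2$.
2. If $K\le0$ and $D>H$, then $1\le\gamma<\infty$.
3. If $D\le H$, then $\gamma=\infty$.

By Appendix 1, every search algorithm needs time $N^{\gamma-o(1)}$ in the second regime and more than polynomial time in the third.

## 3 A Moment Bound for the Layers

Give an arc with branch number $i$ and label $y$ a *weight* $a(i,y)>0$. Let $c(v)$ be the product of the weights from the root to $v$. For $0<\kappa\le1$ define

$$f=\sum_{i,y}P_{off}(y)\,a(i,y),\qquad g(\kappa)=\sum_{i,y}p_iP_{on}(y)\,a(i,y)^{-\kappa}. \tag{2}$$

We call the weights *$\kappa$-good* if $f<1$ and $g(\kappa)<1$. The first condition makes the total weight of a level decay in the clutter. The second makes the weight grow along the road.

As in the onion peeling argument of [5], we divide the tree into layers $F_n=\mathcal T(x_n)\setminus\mathcal T(x_{n+1})$, for $n\ge0$. Thus $F_n$ consists of $x_n$ and the false paths that leave the road there. Write $c(F_n)=\sum_{u\in F_n}c(u)$, and set

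$$Y_{n,j}=\Big(\sum_{u\in F_n,\ |u|=n+j}c(u)\Big)\Big(\sum_{k\ge n}\frac1{c(x_k)}\Big),\qquad Y_n=\sum_{j\ge0}Y_{n,j}. \tag{3}$$

So $Y_n$ is large when the layer is attractive or the road ahead has a bad stretch.

**Theorem 1.** *For $\kappa$-good weights, $E\,Y_{n,j}^\kappa\le Cf^{\kappa j}$ and $E\,Y_n^\kappa\le C$.*

Proof. Choose $\Lambda$ so that all weights lie in $[1/\Lambda,\Lambda]$, and condition on the road up to $x_{n+1}$. Divide the first factor in (3) by $c(x_n)$ and multiply the second by $c(x_n)$.

The first factor is now 1 if $j=0$. If $j\ge1$, it is at most

$$\Lambda\sum_v\ \sum_{u\in\mathcal T(v),\ |u|=n+j}\frac{c(u)}{c(v)},$$

where $v$ runs over the false children of $x_n$. This has mean $\Lambda(Q-1)f^{j-1}$, so by Jensen's inequality its $\kappa$-th moment is at most $Cf^{\kappa j}$.

The second factor is at most $1+\Lambda\sum_{k>n}c(x_{n+1})/c(x_k)$. Since $t\mapsto t^\kappa$ is subadditive, the $\kappa$-th moment of this bound is at most $1+\Lambda^\kappa/(1-g(\kappa))$.

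The two bounds involve disjoint subtrees and are independent. This proves the first claim. The second follows by subadditivity. ∎

**Corollary 1.** *If $K>0$, the weights $\sqrt A$ are 1-good. If $K\le0$ and $D>H$, there are $\kappa$-good weights for every $\kappa\in(0,1/\gamma)$.*

Proof. For $a=A^\beta$ we have $f=\varphi(\beta)$ and $g(\kappa)=\varphi(1-\beta\kappa)$. For $\beta=1/2$ and $\kappa=1$, both equal $2^{-K/2}$. In the second case $\theta\kappa<1-\theta$. Taking $\beta$ slightly above $\theta$ then puts both $\beta$ and $1-\beta\kappa$ in $(\theta,1)$. ∎

## 4 Tree Search: Coins and No Memory

Consider the following memoryless walker. When its view is $(y_1,\dots,y_Q)$, it moves to child $i$, or to the parent, with respective probabilities

$$\frac{a(i,y_i)}{1+\sum_ja(j,y_j)},\qquad \frac{1}{1+\sum_ja(j,y_j)}. \tag{4}$$

It computes no path rewards and does not know $N$. The products $c(v)$ nevertheless govern its motion. Indeed, (4) is the random walk on the electrical network in which the arc into $v$ has conductance $c(v)$ and the root has a loop of conductance 1.

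We use two elementary facts about such walks [15], [17]. Let the mass of a node be the sum of the conductances at it. Then the mean return time to a node is the total mass divided by the mass of that node. Also, on a path with resistances $R_1$ and $R_2$ on the two sides of the starting point, the end of the second side is reached first with probability $R_1/(R_1+R_2)$.

### 4.1 Convergence and Errors

Let $\tau_n$ be the time of the first visit to $x_n$, so that $T_N\le\tau_N$. We write $E_\omega$ and $Pr_\omega$ for averages over the coins, with the road and the labels held fixed.

**Theorem 2.** *For $\kappa$-good weights, the walker (4) satisfies $E\,\tau_N^\kappa\le CN$ and $Pr\{e_N=j\}\le Cf^{\kappa j}$. In particular its expected error is bounded independently of $N$.*

Proof. By Theorem 1, almost surely every $c(F_k)$ is finite. Delete the nodes strictly below $x_{n+1}$. The remaining network has total mass $2\sum_{k\le n}c(F_k)-1+2c(x_{n+1})$. A return to $x_{n+1}$ consists of one step to $x_n$ followed by a passage from $x_n$ to $x_{n+1}$. Hence

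$$E_\omega(\tau_{n+1}-\tau_n)=1+\frac{2\sum_{k\le n}c(F_k)-1}{c(x_{n+1})}. \tag{5}$$

Summing over $n<N$ gives

$$E_\omega\tau_N\le N+2\sum_{k<N}Y_k. \tag{6}$$

Jensen's inequality, subadditivity and Theorem 1 now give $E\,\tau_N^\kappa\le CN$.

Suppose $e_N=j\ge1$, and put $n=N-j$. After reaching $x_n$, the walker must hit some $u\in F_n$ of depth $N$ before it hits $x_N$. Fix $u$ and watch the walk only on the path from $u$ to $x_N$. Excursions from the interior of this path return almost surely, because they enter parts of the network with finite mass.

The resistance from $x_n$ to $u$ is at least $1/c(u)$. So $u$ is hit first with probability at most $c(u)\sum_{k>n}1/c(x_k)$. Summing over $u$,

$$Pr_\omega\{e_N=j\}\le\min(1,Y_{N-j,j})\le Y_{N-j,j}^\kappa. \tag{7}$$

Theorem 1 completes the proof. ∎

### 4.2 The Bhattacharyya Weights

To obtain linear expected time from Theorem 2 we need both $f<1$ and $g(1)<1$. The Cauchy–Schwarz inequality applied to (2) gives

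$$f\,g(1)\ge\Big(\sum_{i,y}\sqrt{p_iP_{on}(y)P_{off}(y)}\Big)^2=2^{-K},$$

with equality exactly when $a$ is proportional to $\sqrt A$. So 1-good weights exist if and only if $K>0$. This explains both the square root and the appearance of $K$.

**Theorem 3.** *Let $K>0$ and $a=\sqrt A$. The memoryless walker (4) has bounded expected error, and*

$$E\,T_N\le E\,\tau_N\le\Gamma N,\qquad \Gamma=1+\frac{2\,(2^{-K/2}-2^{-2B})}{(1-2^{-K/2})^2}. \tag{8}$$

*Moreover $E\,\tau_N/N\to\Gamma$.*

Proof. The error bound follows from Corollary 1 and Theorem 2. Write $g=g(1)$, and let $f_i$ and $g_i$ be the contributions of branch $i$ to $f$ and $g$.

Suppose the road takes branch $i$ at $x_k$. Then $c(F_k)/c(x_k)$ has mean

$$1+\frac{f-f_i}{1-f}=\frac{1-f_i}{1-f},$$

and it is independent of the label on the road arc. Therefore

$$h:=E\,\frac{c(F_k)}{c(x_{k+1})}=\frac{g-\sum_if_ig_i}{1-f}.$$

For $n\ge k$, the ratio $c(x_{k+1})/c(x_{n+1})$ is independent of $c(F_k)/c(x_{k+1})$ and has mean $g^{n-k}$. So (5) gives

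$$E(\tau_{n+1}-\tau_n)=1+2h(1+g+\dots+g^n)-g^{n+1},$$

which increases to $1+2h/(1-g)$. For $a=\sqrt A$ we have $f_i=g_i=\sqrt{p_i}\,2^{-B}$. Hence $f=g=2^{-K/2}$ and $\sum_if_ig_i=2^{-2B}$, and the limit is $\Gamma$. ∎

**Comment.** The linear bound for A\* in [5, Theorem 5] assumes $\Psi_1>\log Q$, where $K=\Psi_1+\Psi_2-\log Q$ and $\Psi_1,\Psi_2\ge0$. For a uniform prior and symmetric binary labels, that condition reads $Q<2^B$. Theorem 3 requires only $Q<2^{2B}$. By Appendix 1, no amount of memory gives linear time when $K<0$.

### 4.3 Other Weights

For $K\le0$, the walker with square root weights wanders too far into the clutter. A larger power keeps it near the road, at the price of long delays on the road's bad stretches.

**Theorem 4.** *Let $K\le0$ and $D>H$. For every $\epsilon>0$ there is a memoryless walker, not depending on $N$, with bounded expected error and $Pr\{T_N>N^{\gamma+\epsilon}\}\to0$.*

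Proof. Choose $\kappa$ with $\gamma<1/\kappa<\gamma+\epsilon$, and take the weights of Corollary 1. By Theorem 2 and Markov's inequality, the probability is at most $CN^{1-\kappa(\gamma+\epsilon)}$. ∎

The exponent $\gamma$ cannot be improved by any search algorithm, see Appendix 1.

## 5 Tree Search: Memory and No Coins

We first show that one short counter gives the same guarantees deterministically. We then show that a memory of this order is unavoidable.

### 5.1 One Counter Is Enough

We use Fano's algorithm [7], with integer scores. Start from $\kappa$-good weights and round each to the form $2^{\lambda b(i,y)}$, with $b(i,y)$ an integer. For small $\lambda>0$ they remain $\kappa$-good. Let $S(v)$ be the sum of the scores $b$ from the root to $v$, so that $c(v)=2^{\lambda S(v)}$.

The walker's state is a counter $d\ge0$, initially 0. Let $b_1,\dots,b_Q$ be the scores in its current view. To *scan from $i$*, it looks for the first $j\ge i$ with $d+b_j\ge0$. If there is one, it moves to child $j$, and the counter becomes 0 if $d=0$ and $d+b_j$ otherwise. If there is none, it moves to the parent and keeps $d$, except that at the root it adds 1 to $d$. The full rule is as follows.

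- On arrival from the parent, scan from 1.
- On arrival from child $i$ with $d<b_i$, return to that child with counter $d+1$.
- On arrival from child $i$ with $d\ge b_i$, replace $d$ by $d-b_i$ and scan from $i+1$.

The walker halts if the counter would reach or exceed $s=\lceil2\log N/(\lambda\kappa)\rceil$.

**Theorem 5.** *This deterministic walker uses $\log\log N+O(1)$ bits, has bounded expected error, and satisfies $E\,T_N^\kappa\le CN$. So it achieves linear expected time when $K>0$, and the time bound of Theorem 4 when $K\le0$ and $D>H$.*

Proof. First let the counter be unbounded. A *call* is a pair $(v,t)$ with $t\le S(v)$ an integer. We arrange the calls in an ordered forest. The roots are $(x_0,0),(x_0,-1),\dots$, in that order. If $u$ is a child of $v$, the parent of $(u,t)$ is $(v,\min(t,S(v)))$. Siblings are ordered by branch number, and then by decreasing $t$.

Associate the counter $d=S(v)-t$ with $(v,t)$. If $d>0$, the call has one child on each branch $j$ with $d+b_j\ge0$, and its counter is $d+b_j$. If $d=0$, the call has children with counters $0,1,\dots,b_j$ on each branch with $b_j\ge0$. The walker therefore performs depth-first search of this forest, using at most two steps per call.

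The calls at a fixed node occur in the depth-first order with $t$ decreasing. This follows by induction on depth, since two such calls either are siblings or have parents in the same order.

Let $\mu_n=\min_{k\ge n}S(x_k)$, which exists almost surely because $Y_n<\infty$. The parent of $(x_{n+1},\mu_{n+1})$ is $(x_n,\mu_n)$, so these calls form an infinite branch. Depth-first search never passes an infinite branch. Hence no call $(x_n,t)$ with $t<\mu_n$ is ever made.

A call $(u,t)$ with $u\in F_n$ equals or descends from a call $(x_n,t')$ with $t'\le t$. So every call made at $u\in F_n$ satisfies

$$\mu_n\le t\le S(u). \tag{9}$$

We also have

$$2^{\lambda(S(u)-\mu_n)}\le c(u)\sum_{k\ge n}\frac1{c(x_k)}. \tag{10}$$

These inequalities have three consequences.

(i) The number of calls made at $u$ is at most $\max(0,S(u)-\mu_n+1)\le C2^{\lambda(S(u)-\mu_n)}$. Thus $T_N\le1+C\sum_{n<N}Y_n$, and Theorem 1 gives $E\,T_N^\kappa\le CN$.

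(ii) If the output lies in $F_{N-j}$, then $Y_{N-j,j}\ge1$. This has probability at most $Cf^{\kappa j}$.

(iii) The counter of any call made in $F_n$ satisfies $2^{\lambda d}\le Y_n$. So the counter reaches $s$ by time $T_N$ with probability at most $C(N+1)2^{-\lambda\kappa s}=O(1/N)$.

Halting on overflow can only shorten the run, and by (iii) it adds $O(1)$ to the expected error. ∎

### 5.2 Blocks and Their Tables

Now fix an arbitrary walker with $s$ states. We want a trap for it that is likely to occur somewhere along the road. Prescribing every label in a subtree would be far too improbable. We prescribe only how pieces of the tree act on the walker.

Let $v$ be a node other than the root, and let $u$ be a descendant $m$ levels below it. The *block* from $v$ to $u$ is $\mathcal T(v)\setminus\mathcal T(u)$, with the views at its nodes. It can be entered or left only through two *gates*, the arc into $v$ and the arc into $u$.

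The *table* of the block records, for each gate and state of entry, the gate and state in which the walker next leaves. It records "stuck" if the walker never leaves, or comes to a toss before leaving. The table depends only on the branch numbers from $v$ to $u$ and on the views in the block. Whatever the value of $m$, the number of possible tables is at most

$$M=(2s+1)^{2s}.$$

We choose $m$ to be the least integer with $Q^m\ge2M$. In clutter, with $u$ uniform among the $Q^m$ candidates, let $z$ be a most probable table and let $\pi\ge1/M$ be its probability. Then

$$\rho:=Q^m\pi\ge2.$$

A *chain of length $k$* from $v$ is a sequence $v=u_0,u_1,\dots,u_k$, each a descendant $m$ levels below the last, whose $k$ blocks all have table $z$. Infinite chains are defined in the same way. Put $A_*=\min_{i,y}A(i,y)$, which lies in $(0,1)$.

The next three lemmas say that clutter can contain an infinite chain, that the road can imitate a chain, and that a walker who goes $s$ blocks down an infinite chain never comes back.

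**Lemma 1.** *If $\mathcal T(v)$ is clutter, there is an infinite chain from $v$ with probability at least $1/(2M^2)$.*

Proof. Let $Z_k$ count the chains of length $k$ from $v$. The blocks along one path are disjoint and hence independent, so $E_0Z_k=\rho^k$.

Consider pairs of chains whose last common member is $u_j$, with $j<k$. Drop the conditions on the two blocks that start at $u_j$. All the remaining blocks are disjoint. There are at most $Q^{2m}$ choices for the two successors of $u_j$, so the expected number of such pairs is at most

$$\rho^j\,Q^{2m}\,\rho^{2(k-j-1)}=\pi^{-2}\rho^{2k-j}.$$

The right side also bounds the contribution $\rho^k$ of the case $j=k$. Summing over $j$ gives $E_0Z_k^2\le2\pi^{-2}\rho^{2k}$. By Cauchy–Schwarz, $Z_k>0$ with probability at least $\pi^2/2$.

These events decrease with $k$. On their intersection there is an infinite chain, because the tree is finitely branching. ∎

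**Lemma 2.** *Given that the road passes through $v$, its next $sm$ arcs trace a chain of length $s$ with probability at least $A_*^{sm}$.*

Proof. Fix $u$ lying $sm$ levels below $v$. Whether $u$ ends a chain depends only on the views in $\mathcal T(v)\setminus\mathcal T(u)$. Restricted to the event that the road passes through $u$, the law of these views has density $\prod A(i,y)$ with respect to clutter. The product runs over the arcs from $v$ to $u$, so it is at least $A_*^{sm}$. Summing over $u$ gives probability at least $A_*^{sm}E_0Z_s\ge A_*^{sm}$. ∎

**Lemma 3.** *Let $u_0,u_1,\dots$ be an infinite chain. If the walker reaches $u_s$ without having tossed in $\mathcal T(u_0)$, then it never leaves $\mathcal T(u_0)$ afterwards.*

Proof. Let $\sigma$ be the time of its first visit to $u_s$. For $0\le j\le s$, let $\sigma_j\le\sigma$ be the last time at which it enters $u_j$ from the parent, and let $q_j$ be its state then. These times increase with $j$, and the walker stays in $\mathcal T(u_j)$ from $\sigma_j$ to $\sigma$.

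There are only $s$ states, so $q_i=q_j=q$ for some $i<j$. Thus, on entering $u_i$ from the parent in state $q$, the walker goes on to enter $u_j$ from the parent in state $q$, without tossing and without leaving $\mathcal T(u_i)$.

Its sequence of gate crossings is determined by the tables, and all the tables equal $z$. So the same sequence now repeats from $u_j$, shifted down by $j-i$ blocks, and it continues to repeat for ever. ∎

### 5.3 The Lower Bound

We can now state the main result of this section. It covers randomized walkers too, by counting their tosses.

**Theorem 6.** *There is a constant $C$, depending only on $p$, $P_{on}$ and $P_{off}$, such that for every walker with $s$ states and all $n,r\ge0$,*

$$Pr\{\text{the walker reaches }x_n\text{ after at most }r\text{ tosses}\}\le2^{r+1}\exp\big(-n\,2^{-Cs^2\log(2s)}\big). \tag{11}$$

Proof. Attach to each node an independent sequence of uniform random variables, to be used for the tosses made there. Let $\mathcal G_n$ be the information consisting of $x_0,\dots,x_n$ and of the views and uniform variables at all nodes outside $\mathcal T(x_n)$. Given $\mathcal G_n$, the subtree $\mathcal T(x_n)$ is a fresh sample from the ensemble.

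Put $\ell=sm+1$. For $k\ge0$, consider the modified walker that freezes whenever it is about to toss in $\mathcal T(x_{k\ell})$. Let $\mathcal E_k$ be the event that it never reaches $x_{(k+1)\ell}$. This event is determined by $\mathcal G_{(k+1)\ell}$. We claim that

$$Pr\{\mathcal E_k\mid\mathcal G_{k\ell}\}\ge\delta:=\frac{A_*^{\ell}}{2M^2}. \tag{12}$$

*The fork.* Let $v_1,\dots,v_Q$ be the children of $x_{k\ell}$. Let $\mathcal O$ consist of $\mathcal G_{k\ell}$, the view $(y_1,\dots,y_Q)$ at $x_{k\ell}$, and the views in $\mathcal T(v_i)$ for $i\ge3$.

Imagine that chains of length $s$ start from both $v_1$ and $v_2$. Until the modified walker first reaches the end of one of them, its gate crossings and its moves outside the two subtrees are determined by $\mathcal O$ and $z$. Let $J\in\{1,2\}$ index the chain whose end it reaches first, with $J=1$ if it reaches neither. Then $J$ is a function of $\mathcal O$ alone.

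Consider three conditions.

(a) The road takes the other branch, $3-J$.

(b) Its next $sm$ arcs trace a chain of length $s$.

(c) There is an infinite chain from $v_J$.

If all three hold, the imagined situation is the real one, and the chain in (b) ends at $x_{(k+1)\ell}$. Either the modified walker completes neither chain, or it first goes $s$ blocks down the false one. In the latter case it never returns, by Lemma 3. So (a), (b) and (c) together imply $\mathcal E_k$.

*The probability of the fork.* Condition on $\mathcal G_{k\ell}$ and let $i\in\{1,2\}$. Restricted to the event that the road takes branch $i$, the law of the rest of $\mathcal O$ has density $A(i,y_i)$ with respect to clutter. So (a) has probability

$$\sum_{i=1}^2E_0\big[A(i,y_i)\,\mathbf 1\{J=3-i\}\big]\ge A_*.$$

Given $\mathcal O$ and (a), the two subtrees are independent. One is a fresh sample from the ensemble and the other is clutter. Lemmas 2 and 1 bound the probabilities of (b) and (c), and (12) follows.

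*Counting tosses.* Suppose the original walker reaches $x_n$, and that $\mathcal E_k$ holds for some $k<\lfloor n/\ell\rfloor$. Then it must have tossed in $\mathcal T(x_{k\ell})\setminus\mathcal T(x_{(k+1)\ell})$. These regions are disjoint, so it has made at least $X=\sum_{k<\lfloor n/\ell\rfloor}\mathbf 1_{\mathcal E_k}$ tosses. By (12) and successive conditioning,

$$Pr\{X\le r\}\le2^rE\,2^{-X}\le2^r(1-\delta/2)^{\lfloor n/\ell\rfloor}\le2^{r+1}e^{-n\delta/(2\ell)}.$$

Finally, $m=O(s\log(2s))$, and so $\log(2\ell/\delta)=O(s^2\log(2s))$. ∎

**Corollary 2.** *Let $D>H$. The least memory with which a deterministic walker achieves $Pr\{e_N\le N/2\}\ge1/2$ lies between*

$$\tfrac12\log\log N-\tfrac12\log\log\log N-O(1)\qquad\text{and}\qquad\log\log N+O(1)$$

*bits. A randomized walker with a bounded number of states that achieves the same accuracy makes $\Omega(N)$ tosses in expectation.*

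Proof. The upper bound is Theorem 5. If $e_N\le N/2$, the walker has reached $x_n$ for $n=\lceil N/2\rceil$. With $r=0$, inequality (11) forces $Cs^2\log(2s)\ge\log N-O(1)$, which gives the lower bound.

For bounded $s$, take $r$ to be a sufficiently small multiple of $N$. The right side of (11) tends to zero, so the walker makes more than $r$ tosses with probability at least $1/2-o(1)$. ∎

**Comment.** Below this amount of memory the failure is almost total. If $s\le\epsilon\sqrt{\log N/\log\log N}$ for a small constant $\epsilon$, then (11) shows that a deterministic walker loses the road within its first $\lceil\sqrt N\rceil$ arcs, with probability tending to one. Theorem 6 assumes nothing about $K$ or about the running time. It uses only the fact that no label is conclusive.

## 6 Conclusion

The queue of A\* can be replaced by one short counter or by coin tosses, and one of the two resources is necessary. With coins, a rule that reads only the $Q$ measurements in front of it tracks the road in linear expected time throughout the regime $K>0$. Beyond that regime, such rules approach the optimal exponent. Without coins, the distance over which $b$ bits can follow the road is $2^{2^{\Theta(b)}}$.

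Two quantitative questions remain open. Our bounds on the number of deterministic states are of order $\sqrt{\log N/\log\log N}$ and $\log N$, so the leading constant in the number of bits lies between $1/2$ and $1$. Also, the constant $\Gamma$ in (8) grows like $K^{-2}$ as $K\to0$, and we do not know how much a few bits of memory can reduce it.

## Appendix 1: The Time Needed with Unlimited Memory

For completeness we prove the benchmark used above. It is a version, for this ensemble, of the bounds in [12], [3]. A *search algorithm* expands the root and then repeatedly expands a child of some expanded node. Expanding a node reveals its view. The algorithm may use unlimited memory and coins, and it outputs a path along arcs it has seen. To make at most $N/2$ errors it must therefore expand $x_{\lfloor N/2\rfloor}$.

**Theorem 7.** *Let $0<\gamma'<\gamma$. The probability that a search algorithm expands $x_{\lfloor N/2\rfloor}$ within $N^{\gamma'}$ expansions tends to zero, uniformly over algorithms.*

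Proof. Condition on the coins. Choose $\beta\in(0,\theta)$ with $\beta/(1-\beta)>\gamma'$. Then $\varphi(\beta)>1$ and $\varphi'(\beta)<0$. So under the distribution $\nu(i,y)=P_{off}(y)A(i,y)^\beta/\varphi(\beta)$, the variable $\log A$ has a negative mean $-\alpha$.

Let $w(v)$ be the product of the values $A$ from the root to $v$. Fix a small $\eta>0$, and let $Z$ count the nodes of depth $L$ with $|\log w(v)+\alpha L|\le\eta L$. For large $L$, the law of large numbers gives

$$E_0Z=\varphi(\beta)^L\,E_\nu\big[w^{-\beta}\,\mathbf 1\{|\log w+\alpha L|\le\eta L\}\big]\ge2t,\qquad t:=\tfrac14\,2^{\beta(\alpha-\eta)L}.$$

Let $V$ consist of the first $\lfloor t\rfloor$ nodes of depth $L$ that are expanded, or all of them if there are fewer. Whether $v\in V$ depends only on the views outside $\mathcal T(v)$. Therefore

$$Pr\{x_L\notin V\}=E_0\sum_{|v|=L,\ v\notin V}w(v)\ge2^{-(\alpha+\eta)L}(E_0Z-t)\ge\tfrac14\,2^{-((1-\beta)\alpha+2\eta)L}.$$

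Take $L=\lfloor(1-\eta)\log N/((1-\beta)\alpha+2\eta)\rfloor$. The last bound is then at least $N^{\eta-1}/4$. If $\eta$ is small enough, we also have $t>N^{\gamma'}+1$ for large $N$.

The same argument applies in $\mathcal T(x_{kL})$, conditionally on the road up to $x_{kL}$ and the views outside that subtree. The event of failure there is determined by the corresponding information for $x_{(k+1)L}$. The algorithm must succeed on all $\lfloor N/(2L)\rfloor$ stretches. This has probability at most $(1-N^{\eta-1}/4)^{\lfloor N/(2L)\rfloor}$, which tends to zero. ∎

## Appendix 2: A Memoryless Sequential Decoder

In a random tree code, each arc carries an independent input symbol with law $q$. A uniformly random path is sent through a finite memoryless channel with positive transition probabilities $W(y|\xi)$, and $y_1,y_2,\dots$ is received. Put $P(y)=\sum_\xi q(\xi)W(y|\xi)$. The cutoff rate is

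$$R_0=-\log\sum_y\Big(\sum_\xi q(\xi)\sqrt{W(y|\xi)}\Big)^2.$$

Give an arc at depth $k$ with symbol $\xi$ the weight $\sqrt{W(y_k|\xi)/(QP(y_k))}$, and run the walk (4). This decoder reads only the code symbols in front of it and the corresponding received symbol.

**Theorem 8.** *If $\log Q<R_0$, this decoder has $E\,T_N=O(N)$ and bounded expected error.*

Proof. Let $u\in F_n$ have depth $n+j$, and let $i\ge0$. The ratio $c(u)/c(x_{n+i})$ equals $Q^{(i-j)/2}$ times a product of independent factors, one for each depth.

A depth covered by both paths contributes a factor with mean $2^{-R_0}$. A depth covered by only one of them contributes a factor with mean

$$\sum_y\sqrt{P(y)}\sum_\xi q(\xi)\sqrt{W(y|\xi)}\le2^{-R_0/2},$$

by Cauchy–Schwarz. There are at most $Q^j$ choices of $u$. With $\zeta=\sqrt{Q\,2^{-R_0}}<1$, we obtain

$$E\,Y_{n,j}\le\sum_{i\ge0}\zeta^{i+j}=\frac{\zeta^j}{1-\zeta}.$$

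Inequalities (6) and (7) hold for any positive conductances whose layers have finite total conductance. They give the result, with $\kappa=1$. ∎
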